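# Certifying Pure Pixels in Hyperspectral Images with Linear Programming: The Relaxation Gap of Hottopixx

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hottopixx extracts endmembers from a hyperspectral image by solving a linear programming (LP) relaxation of the problem of choosing the $r$ pixels that best reconstruct the image. Existing analyses assume that the image follows a well-conditioned pure pixel model with little noise, in which case the optimal value of the LP is small. We ask whether the converse holds: does a small optimal value imply that some $r$ pixels reconstruct the image well? The answer depends on normalization. For normalized data, or when the sum-to-one constraint is kept, the worst-case ratio between the best $r$-pixel error and the LP value is $\Theta(r)$, regardless of the conditioning and of the numbers of bands and pixels. For unnormalized nonnegative data, it lies between $2^{\Omega(r)}$ and $2^{O(r\log r)}$. For signed data, it is infinite when $r\ge16$. The linear bound follows from an approximate maximum principle for Markov chains.

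## I. Introduction

Each pixel of a hyperspectral image (HSI) records a mixture of the spectra of a few materials, called endmembers. Many methods for recovering these spectra rely on the pure pixel assumption, which says that every endmember appears unmixed somewhere in the image. The task is then to choose $r$ pixels whose mixtures reproduce all the others.

Hottopixx, introduced by Bittorf et al. [2] and refined in [5], [6], [11], replaces this choice with an LP that distributes a total weight of $r$ over the pixels. Mizutani [12] presented the version in [11] as a relaxation of a sparse optimization problem and made it solvable on real HSIs by row and column expansion. That LP omits the sum-to-one constraint of the sparse problem.

However, the quality of the relaxation itself appears not to have been studied. The known guarantees start from the assumption that $r$ good pixels exist. They do not tell us whether the LP can reach a small value on an image that has no such pixels, by spreading its weight over thousands of them. We determine how far this can go. The results are as follows.

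*a) Determining the gap for normalized data:* The best $r$-pixel error is at most $O(r)$ times the LP value, and the ratio can be as large as $r+1$ (Theorem 1). Hence, the LP value estimates the distance from an arbitrary normalized HSI to the pure pixel model within a factor $O(r)$.

*b) Rounding to exactly $r$ pixels:* Suppose that all rows of a stochastic matrix are dominated by one vector of total weight $r+1/2$. We show that there are $r$ states on which every almost harmonic function almost attains its maximum (Theorem 2). They can be found in polynomial time.

*c) Quantifying the cost of omitting normalization:* For general nonnegative data, the gap is still bounded by a function of $r$ alone, but it is exponentially large. For signed data, no bound exists (Theorem 3).

### A. Organization of This Paper

Section II discusses earlier work, and Section III fixes the notation. Section IV states the question. Sections V and VI answer it with and without normalization, respectively, and Section VII lists what remains open. The proofs are in the appendices.

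## II. Related Work

*1) Robustness Analyses:* Consider a pure pixel model with a normalized endmember matrix $W$ and noise level $\epsilon$. Let $\kappa$ be the least $L_1$ distance from a column of $W$ to the cone of the others, and $\omega$ the least distance between two columns. Gillis [5] showed that Hottopixx with clustering recovers $W$ within $O(r\epsilon/\kappa)$ if $\epsilon<\kappa\omega/(99(r+1))$. Gillis and Luce [6] and Mizutani [11] obtained bounds of the same order for their models. The guarantees of Arora et al. [1] and of the recent data reduction method [13] also require small noise and deteriorate with the conditioning of $W$.

We bound the reconstruction error, not the distance to $W$. In the setting above, Theorem 1 (i) gives a reconstruction error $O(r\epsilon)$ for every $\epsilon$ and every $\kappa$. It also applies when no model is assumed, and its benchmark is the LP value, which can be much smaller than $\epsilon$.

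*2) Approximation of Hulls:* Suppose that $r$ points of a set in the Euclidean unit ball of $\mathbb R^d$ approximate its convex hull within $\epsilon$. Blum, Har-Peled and Raichel [3] find $O(dr\log r)$ points with error $\epsilon$, or $O(r/\epsilon^{2/3})$ points with error $O(\epsilon^{1/3})$. Van Buskirk, Raichel and Ruozzi [16] treat conic hulls. These methods use more than $r$ points and do not concern the Hottopixx value.

*3) Sources of the Techniques:* The least total weight that dominates the rows of a stochastic matrix is the max-Doeblin coefficient studied in [10]. Doeblin's classical observation that such domination limits the number of recurrent classes gives Theorem 2 for exactly harmonic functions. Lemma 1 is a noisy analogue of the total sensitivity bounds of Langberg and Schulman [9], and its proof uses a change of density as in Johnson and Jones [8]. The two phases of Algorithm 1 resemble the asymmetric $k$-center algorithm of Panigrahy and Vishwanathan [15]. The easy lower bound in Theorem 1 uses the same idea as Example 1 of [6].

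## III. Preliminaries

### A. Notation

Let $\mathcal N=\{1,\dots,n\}$, and let $r$ be an integer with $1\le r\le n$. For $A=[a_1,\dots,a_n]\in\mathbb R^{d\times n}$, we write $A(\mathcal I)$ for the columns indexed by $\mathcal I$ and set $\|A\|_1=\max_j\|a_j\|_1$. We call $A$ *normalized* if $A\ge O$ and each of its columns sums to one. The symbols $I$, $J$, $e_i$, $\mathbf 1$ and $\mathbf 1_{\mathcal U}$ denote the identity matrix, the all-ones matrix, a unit vector, the all-ones vector and the indicator of $\mathcal U$. The positive part of a vector $f$ is $f^+$.

For $p\in\mathbb R^n_+$ and $P\in\mathbb R_+^{n\times n}$, we write $p(\mathcal U)=\sum_{i\in\mathcal U}p(i)$ and $P(j,\mathcal U)=\sum_{i\in\mathcal U}P(j,i)$. We say that $P$ is *dominated by* $p$ if $P(j,i)\le p(i)$ for all $i,j$, and that $P$ is *stochastic* if $P\mathbf 1=\mathbf 1$. The *defect* of $f\in\mathbb R^n$ is
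$$\Delta(f)=\|f-Pf\|_\infty .$$

### B. Duality for Reconstruction Errors

Let $e_{\rm cone}(\mathcal I)$ be the minimum of $\|A-A(\mathcal I)Y\|_1$ over $Y\ge O$. Let $e_{\rm conv}(\mathcal I)$ be the same minimum with the added constraint $\mathbf 1^\top Y=\mathbf 1^\top$. LP duality gives
$$e_{\rm conv}(\mathcal I)=\max_{\|y\|_\infty\le1}\Big(\max_{j\in\mathcal N}y^\top a_j-\max_{i\in\mathcal I}y^\top a_i\Big),\tag{1}$$
$$e_{\rm cone}(\mathcal I)=\max\{y^\top a_j \mid j\in\mathcal N,\ \|y\|_\infty\le1,\ y^\top a_i\le0\text{ for all }i\in\mathcal I\}.\tag{2}$$

### C. Markov Chains

Let $(\xi_t)$ be the Markov chain with transition matrix $P$. For $\mathcal U\subset\mathcal N$, let $\tau\in\{0,1,\dots,\infty\}$ be the first time at which it is outside $\mathcal U$. Given $0<\alpha<1$, define
$$G_{\mathcal U}(x,j)=\mathbb E_x\sum_{t<\tau}\alpha(1-\alpha)^t\,\mathbf 1_{\{j\}}(\xi_t).$$
This matrix vanishes outside $\mathcal U\times\mathcal U$, is monotone in $\mathcal U$, and can be computed by one matrix inversion. For $x\in\mathcal U$,
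$$G_{\mathcal U}(x,\mathcal U)=1-\mathbb E_x(1-\alpha)^\tau,\qquad \sum_jG_{\mathcal U}(x,j)\,P(j,\mathcal N\setminus\mathcal U)\le\alpha.\tag{3}$$
The second relation holds because its left-hand side equals $\sum_t\alpha(1-\alpha)^t\Pr_x[\tau=t+1]$.

## IV. Hottopixx as a Relaxation of the Endmember Extraction Problem

### A. Endmember Extraction of HSIs

Under the linear mixing model with pure pixels, an HSI with $d$ bands and $n$ pixels is written as
$$A=W[I,\bar H]\Pi+V.\tag{4}$$
Here, $W\in\mathbb R_+^{d\times r}$, the matrix $\bar H$ is nonnegative with unit column sums, $\Pi$ is a permutation matrix, and $V$ is noise. Let $\epsilon^*(A)$ be the infimum of $\|V\|_1$ over all representations (4). It is the distance from $A$ to the model.

We consider two selection problems,
$$\mathsf S:\ \min_{|\mathcal I|=r}e_{\rm conv}(\mathcal I),\qquad\qquad\mathsf C:\ \min_{|\mathcal I|=r}e_{\rm cone}(\mathcal I),$$
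and write $\mathrm{opt}(\cdot)$ for optimal values. Problem $\mathsf S$ is the sparse formulation of [12] in the $L_1$ norm, and $\mathrm{opt}(\mathsf C)\le\mathrm{opt}(\mathsf S)$. For $A\ge O$,
$$\epsilon^*(A)\le\mathrm{opt}(\mathsf S)\le2\epsilon^*(A).\tag{5}$$
For the first inequality, take $W=A(\mathcal I)$. For the second, let $\mathcal I$ index the pure pixels in (4) and put $H=[I,\bar H]\Pi$, so that $A-A(\mathcal I)H=V-V(\mathcal I)H$.

### B. Hottopixx Models

The Hottopixx model of [11], [12] is
$$\mathsf H:\ \min_{X\in\mathbb R^{n\times n}}\|A-AX\|_1\quad\text{s.t.}\quad\mathrm{tr}(X)=r,\quad0\le X(i,j)\le X(i,i)\le1 .$$
Let $\mathsf H_1$ denote $\mathsf H$ with the sum-to-one constraint $\mathbf 1^\top X=\mathbf 1^\top$. In a solution of $\mathsf S$, we may let every chosen pixel represent itself. Padding $Y$ with zero rows then gives a feasible solution of $\mathsf H_1$. Hence,
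$$\mathrm{opt}(\mathsf H)\le\mathrm{opt}(\mathsf H_1)\le\mathrm{opt}(\mathsf S).\tag{6}$$

> **Problem 1.** Can the best $r$-pixel error be bounded by $\mathrm{opt}(\mathsf H)$ times a function of $r$ alone? If so, how fast must this function grow?

## V. Rounding Solutions of Hottopixx Models

### A. The Gap Under Normalization

**Theorem 1.** The following hold.

1. For every real matrix $A$, we have $\mathrm{opt}(\mathsf S)\le5\cdot10^6\,r\cdot\mathrm{opt}(\mathsf H_1)$.
2. For every normalized $A$, we have $\mathrm{opt}(\mathsf S)\le10^7\,r\cdot\mathrm{opt}(\mathsf H)$.
3. For every $r$, some normalized $A$ with $\mathrm{opt}(\mathsf C)>0$ satisfies $\mathrm{opt}(\mathsf S)\ge(r+1)\,\mathrm{opt}(\mathsf H_1)$ and $\mathrm{opt}(\mathsf C)\ge(r+1)\,\mathrm{opt}(\mathsf H)$.

For rational $A$, index sets meeting the first two bounds can be computed in deterministic polynomial time.

See Appendix A for the proof. We refer to the numbered parts of a statement as (i), (ii), and so on. By (5) and (6), every normalized HSI satisfies
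$$\tfrac12\,\mathrm{opt}(\mathsf H)\le\epsilon^*(A)\le10^7\,r\cdot\mathrm{opt}(\mathsf H).$$

### B. Algorithm Outline

If $X$ is feasible for $\mathsf H_1$, then $P=X^\top$ is stochastic and dominated by $\mathrm{diag}(X)$. Every vector $f=A^\top y$ with $\|y\|_\infty\le1$ has defect at most $\|A-AX\|_1$. In view of (1), we need $r$ states on which all such vectors nearly attain their maxima.

**Theorem 2.** Let $P$ be stochastic and dominated by $p$, where $p(\mathcal N)\le r+1/2$. Algorithm 2 below returns a set $\mathcal I$ with $1\le|\mathcal I|\le r$ such that, for every $f\in\mathbb R^n$,
$$\max_{j\in\mathcal N}f(j)\le\max_{i\in\mathcal I}f(i)+5\cdot10^6\,r\,\Delta(f).$$

See Appendix D for the proof. A bound on the time needed to hit $\mathcal I$ would suffice, but no such bound exists, since all entries of $p$ may be tiny. We instead assign to each state $j$ a large set $\mathcal B(j)$ of substitutes: if $f$ is maximal at $j$, then it is nearly maximal on $\mathcal B(j)$. We then choose $\mathcal I$ so that the chain spends a constant fraction of its time at states that have a substitute in $\mathcal I$.

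### C. Construction of Substitutes

Let $P\in\mathbb R_+^{n\times n}$ and fix $v\in\mathbb R^n$. Define
$$\mathcal G_j=\{g=\lambda v-f\mid\lambda\in\mathbb R,\ \Delta(f)\le1,\ g\ge0,\ (Pg)(j)\le1\}.$$
When $P(j,s)>0$, let $L(j,s)=\max\{g(s)\mid g\in\mathcal G_j\}$. This is a feasible LP whose value lies in $[0,1/P(j,s)]$.

**Lemma 1.** Let $P$ be dominated by $p$ with $p(\mathcal N)\le r+1/2$, and let its row sums be at most a positive integer $\sigma$. Then, for every $j$,
$$\sum_{s:\,P(j,s)>0}P(j,s)L(j,s)\le34\,\sigma^2r.$$

See Appendix B for the proof. In the rest of this section, $P$ is stochastic and $v=\mathbf 1$. We set
$$\mathcal B(j)=\{s\mid P(j,s)>0,\ L(j,s)\le68r\},\qquad\Gamma(\mathcal J)=\{j\mid\mathcal B(j)\cap\mathcal J\ne\emptyset\},$$
and abbreviate $\Gamma(\{s\})$ to $\Gamma(s)$. Lemma 1 and Markov's inequality give
$$P(j,\mathcal B(j))\ge1/2.\tag{7}$$

### D. Description of the Rounding Algorithm

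Set $\theta=1/150$. Step 1 of Algorithm 1 handles small regions in which the chain stays for a long time, spending one pixel for almost one unit of weight. Step 2 handles most of the remainder at a lower price.

> **Algorithm 1: One round of covering**
>
> Input: $\mathcal U\subset\mathcal N$ and $0<\alpha\le\theta/2$. Output: $\mathcal J$, $\mathcal Y$ and $\mathcal U'$.
>
> 1. Set $\mathcal Y=\mathcal U$ and $\mathcal J_1=\emptyset$. While some $s$ satisfies $\max_xG_{\mathcal Y}(x,\Gamma(s))>2\theta$, add $s$ to $\mathcal J_1$ and delete from $\mathcal Y$ all $x$ with $G_{\mathcal Y}(x,\Gamma(s))\ge\theta$.
> 2. For the final $\mathcal Y$, define
> $$\mathcal Z(\mathcal J)=\{x\in\mathcal Y\mid G_{\mathcal Y}(x,\mathcal Y)>1/2,\ G_{\mathcal Y}(x,\Gamma(\mathcal J))<\theta\},$$
> $$\Phi(\mathcal J)=\sum_{x\in\mathcal Y}p(x)\min\{3\theta,\ G_{\mathcal Y}(x,\Gamma(\mathcal J))\}.$$
> Set $\mathcal J_2=\emptyset$. While $p(\mathcal Z(\mathcal J_2))>p(\mathcal Y)/8$, add to $\mathcal J_2$ an $s\in\mathcal Y$ maximizing $\Phi(\mathcal J_2\cup\{s\})$.
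> 3. Return $\mathcal J=\mathcal J_1\cup\mathcal J_2$, $\mathcal Y$ and $\mathcal U'=\mathcal Z(\mathcal J_2)$.

**Lemma 2.** Algorithm 1 terminates, and the following hold.

1. $p(\mathcal U')\le p(\mathcal U)/8$, and $\mathcal U'=\emptyset$ if $p(\mathcal U)\le1$.
2. $|\mathcal J|\le(1+2\alpha/\theta)\,p(\mathcal U)-p(\mathcal U')$.
3. If $x\in\mathcal U\setminus\mathcal Y$, then $G_{\mathcal U}(x,\Gamma(\mathcal J))\ge\theta$.
4. If $x\in\mathcal Y\setminus\mathcal U'$, then $G_{\mathcal Y}(x,\Gamma(\mathcal J))\ge\theta$ or $G_{\mathcal Y}(x,\mathcal Y)\le1/2$.

See Appendix C for the proof. Algorithm 2 repeats the round on shorter and shorter time scales.

> **Algorithm 2: Rounding**
>
> Input: $P$, $p$ and $r$. Output: $\mathcal I\subset\mathcal N$.
>
> 1. Compute the sets $\mathcal B(j)$. Set $\mathcal U_0=\mathcal N$.
> 2. For $k=0,1,\dots$, as long as $\mathcal U_k\ne\emptyset$, run Algorithm 1 on $\mathcal U_k$ with $\alpha_k=4^k\theta/(16r)$. Call the output $\mathcal J_k,\mathcal Y_k,\mathcal U_{k+1}$.
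> 3. Return $\mathcal I=\bigcup_k\mathcal J_k$.

### E. Discussion on the Cost and Scope of the Rounding

Step 1 of Algorithm 2 solves at most $n^2$ LPs, each with $O(n)$ variables and constraints. The proofs show that step 2 has $O(\log(2r))$ rounds, whose loops run at most $r$ times in total. The running time is therefore polynomial. The constants have not been optimized, and the algorithm is meant to establish the order of the gap, not to replace the postprocessing used in practice.

**Remark 1.** Algorithm 2 does not use $A$, and (1) holds for any norm on the columns if $\|y\|_\infty$ is replaced by the dual norm. Thus, Theorem 1 (i) holds for every norm. The rounding also applies to any $X\ge O$ with unit column sums and $\sum_i\max_jX(i,j)\le r+1/2$. This sum is the row-sparsity measure underlying [4] and [14].

## VI. The Gap Without Normalization

Without normalization, $\mathsf H$ should be compared with $\mathsf C$. Indeed, $A=[1,2]$ with $r=1$ already has $\mathrm{opt}(\mathsf H)=0<\mathrm{opt}(\mathsf S)$. The columns of $X$ may now sum to more than one, so an error made on dim pixels can be amplified when they reconstruct brighter ones.

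**Theorem 3.** There is an absolute constant $c$ such that the following hold.

1. For every $A\ge O$, we have $\mathrm{opt}(\mathsf C)\le(2r)^{cr}\,\mathrm{opt}(\mathsf H)$.
2. For every $r\ge12$, some $A\ge O$ has $\mathrm{opt}(\mathsf H)\le1$ and $\mathrm{opt}(\mathsf C)\ge2^{\lfloor r/12\rfloor}$.
3. For every $r\ge16$, some real $A$ with $r$ rows has $\mathrm{opt}(\mathsf H)=0<\mathrm{opt}(\mathsf C)$.

See Appendix E for the proof.

**Remark 2.** An exponential gap requires very unequal brightness. If $A\ge O$ and the $L_1$ norms of its columns are positive and within a factor $\chi$ of each other, Appendix E also gives $\mathrm{opt}(\mathsf C)\le O(r^5\chi\log^2(2r\chi))\,\mathrm{opt}(\mathsf H)$.

**Remark 3.** To avoid normalization, Gillis and Luce [6], [7] replace $X(i,j)\le X(i,i)$ with $\|a_i\|_1X(i,j)\le\|a_j\|_1X(i,i)$. Making this change in $\mathsf H$ destroys Theorem 3 (i) for every $r\ge2$. Take $A=[tI,(J-I)/r]$ with $r+1$ rows and $t>0$, and give each column of the first block the diagonal weight $r/(r+1)$. The second block can then be reconstructed exactly, so the optimal value is at most $t$. However, that block is nonsingular, so $\mathrm{opt}(\mathsf C)$ stays away from zero as $t\to0$.

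## VII. Concluding Remarks

We asked whether a small Hottopixx value implies that an image is close to the pure pixel model. For normalized data, it does, with a loss of order exactly $r$. For unnormalized data, restoring the sum-to-one constraint gives the same guarantee, whereas omitting it can cost an exponential factor.

Two quantitative questions remain. The constants in the upper and lower bounds of Theorem 1 are far apart, and the exponents in Theorem 3 differ by a factor of order $\log r$. Note also that our lower bounds concern guarantees measured against the LP value. They do not prevent other algorithms from approximating $\mathrm{opt}(\mathsf S)$ more closely.

## Appendix A: Proof of Theorem 1

**Part (i).** Let $X$ be optimal for $\mathsf H_1$. Apply Theorem 2 to $P=X^\top$ and $p=\mathrm{diag}(X)$. If $\|y\|_\infty\le1$, then
$$\Delta(A^\top y)=\|(A-AX)^\top y\|_\infty\le\|A-AX\|_1 .$$
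By (1), $e_{\rm conv}(\mathcal I)\le5\cdot10^6\,r\,\|A-AX\|_1$. Enlarging $\mathcal I$ to $r$ elements does not increase the error.

**Part (ii).** Let $X=[x_1,\dots,x_n]$ be optimal for $\mathsf H$, with value $\delta$. If $\delta>1/(2r+1)$, any $r$ columns have error at most $2\le6r\delta$.

Otherwise, put $c_j=\mathbf 1^\top x_j=\|Ax_j\|_1$. We have $|c_j-1|\le\delta$. The matrix $\tilde X$ with columns $x_j/c_j$ satisfies $\|A-A\tilde X\|_1\le2\delta$, because $\|Ax_j-Ax_j/c_j\|_1=|c_j-1|$. Moreover, $\tilde X^\top$ is stochastic and dominated by $\mathrm{diag}(X)/(1-\delta)$, whose total weight is at most $r+1/2$. The argument of part (i) applies to $\tilde X$.

**Part (iii).** Let $A=I$ be of size $r+1$. Then $\mathrm{opt}(\mathsf C)=1$ and $\mathrm{opt}(\mathsf S)=2$. The matrix $X=\frac r{r+1}I$ is feasible for $\mathsf H$ with value $1/(r+1)$. The matrix $X+\frac1{r(r+1)}(J-I)$ is feasible for $\mathsf H_1$ with value $2/(r+1)$.

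The running time was discussed in Section V-E. ∎

## Appendix B: Proof of Lemma 1

We first show that vectors of small defect lie near a fixed subspace of low dimension. We then express the sum in the lemma as a trace.

Put $R=r+1$ and $q=p+\frac1{2n}\mathbf 1$, so that $q>0$ and $q(\mathcal N)\le R$. Equip $\mathbb R^n$ with the norm $\|z\|_q^2=\sum_iq(i)z(i)^2$. By the Cauchy–Schwarz inequality and domination, $\|Pz\|_\infty\le\sqrt\sigma\,\|z\|_q$. The squared Hilbert–Schmidt norm of $P$ on this space is
$$\sum_{j,i}\frac{q(j)P(j,i)^2}{q(i)}\le\sum_jq(j)P(j,\mathcal N)\le\sigma R .$$
Thus, fewer than $4\sigma R$ singular values of $P$ exceed $1/2$. We can write $P=P_1+P_2$, where $\mathrm{rank}\,P_1\le4\sigma R-1$ and $P_2$ has operator norm at most $1/2$.

Suppose that $\Delta(f)\le1$, and let $z=f-Pf$. Then $f=(I-P_2)^{-1}(P_1f+z)$. Substituting this into the right-hand side of $f=Pf+z$ gives
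$$f=P(I-P_2)^{-1}P_1f+\big(P(I-P_2)^{-1}z+z\big).$$
Since $\|z\|_q\le\sqrt R$, the second term has $L_\infty$ norm at most $2\sqrt{\sigma R}+1\le\eta:=3\sqrt{\sigma R}$. Let $E$ be the span of $v$ and the range of $P(I-P_2)^{-1}P_1$. Then $\dim E\le D:=4\sigma R$, and every $g\in\mathcal G_j$ is within $L_\infty$ distance $\eta$ of $E$.

Let $\mu=P(j,\cdot)$, and restrict all indices below to its support. For each $s$, choose $g_s\in\mathcal G_j$ with $g_s(s)=L(j,s)$, and define $F(s,x)=g_s(x)\mu(x)$. The sum in the lemma is $\mathrm{tr}(F)$. We have $F\ge O$ and $F\mathbf 1\le\mathbf 1$. By the preceding paragraph, $F=F_1+F_2$ with $\mathrm{rank}\,F_1\le D$ and $|F_2(s,x)|\le\eta\mu(x)$.

Define the row vector $\nu=\sum_{k\ge0}2^{-k}\mu F^k$. It satisfies $\nu\ge\mu$, $\nu\mathbf 1\le2\sigma$ and $\nu F\le2\nu$. In the Euclidean norm weighted by $\nu$,
$$\|Fz\|_\nu^2\le\sum_{s,x}\nu(s)F(s,x)z(x)^2\le2\|z\|_\nu^2,$$
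$$\|F_2\|_{\rm HS}^2=\sum_{s,x}\frac{\nu(s)F_2(s,x)^2}{\nu(x)}\le2\sigma^2\eta^2 .$$
Let $Q$ be the orthogonal projection onto the range of $F_1$ in this space. Then $\mathrm{tr}(F_1)=\mathrm{tr}(QF)-\mathrm{tr}(QF_2)$, and $|\mathrm{tr}(F_2)|\le\sigma\eta$. Using $2\le R\le2r$, we obtain
$$\mathrm{tr}(F)\le\sqrt2D+\sqrt{2D}\,\sigma\eta+\sigma\eta\le\big(10\sqrt2+3/\sqrt2\big)\sigma^2R\le34\sigma^2r.\qquad∎$$

## Appendix C: Proof of Lemma 2

We count the iterations of the two loops and then verify the four claims.

**Step 1 of the algorithm.** Consider an iteration that chooses $s$. Put $\psi=G_{\mathcal Y}(\cdot,\Gamma(s))$, and let $\mathcal W=\{x\mid\psi(x)\ge\theta\}\subset\mathcal Y$ be the deleted set. Let $x$ maximize $\psi$, with value $M>2\theta$. Conditioning on the first transition gives
$$M\le\alpha+(P\psi)(x)\le\alpha+M-(M-\theta)\big(1-P(x,\mathcal W)\big).$$
Hence, $p(\mathcal W)\ge P(x,\mathcal W)\ge1-\alpha/\theta$. The deleted sets are disjoint, and $\alpha/\theta\le1/2$. So, in terms of the final $\mathcal Y$, the number of iterations is at most
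$$(1+2\alpha/\theta)\big(p(\mathcal U)-p(\mathcal Y)\big).\tag{8}$$

**Step 2 of the algorithm.** By (7) and domination, $p(\mathcal B(j)\cap\mathcal Y)\ge\frac12-P(j,\mathcal N\setminus\mathcal Y)$. For $x\in\mathcal Z(\mathcal J_2)$, this and (3) yield
$$\begin{aligned}\sum_{s\in\mathcal Y}p(s)\,G_{\mathcal Y}\big(x,\Gamma(s)\setminus\Gamma(\mathcal J_2)\big)&=\sum_{j\notin\Gamma(\mathcal J_2)}G_{\mathcal Y}(x,j)\,p(\mathcal B(j)\cap\mathcal Y)\\&\ge\tfrac12\big(\tfrac12-\theta\big)-\alpha\ \ge\ \tfrac15.\end{aligned}\tag{9}$$
After step 1, $G_{\mathcal Y}(x,\Gamma(s))\le2\theta$ for all $x$ and $s$. Therefore, when one element is added to $\mathcal J_2$, the truncation at $3\theta$ does not affect the terms of $\Phi$ with $x\in\mathcal Z(\mathcal J_2)$. The other terms do not decrease.

Multiply (9) by $p(x)$ and sum over $x\in\mathcal Z(\mathcal J_2)$. While the loop runs, this shows that some $s\in\mathcal Y$ increases $\Phi$ by at least $p(\mathcal Z(\mathcal J_2))/(5p(\mathcal Y))\ge1/40$. Since $0\le\Phi\le3\theta p(\mathcal Y)$, the number of iterations is at most
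$$120\,\theta\,p(\mathcal Y)=\tfrac45\,p(\mathcal Y).\tag{10}$$

**Part (i).** The stopping rule gives $p(\mathcal U')\le p(\mathcal Y)/8$. If $\mathcal U'$ is nonempty, (9) gives $1/5\le2\theta p(\mathcal Y)$, which is impossible when $p(\mathcal U)\le1$.

**Part (ii).** Add (8), (10) and $p(\mathcal U')\le p(\mathcal Y)/8$.

**Parts (iii) and (iv).** The former follows from the deletion rule and the monotonicity of $G_{\mathcal U}$ in $\mathcal U$. The latter follows from the definition of $\mathcal Z$. ∎

## Appendix D: Proof of Theorem 2

**Size of $\mathcal I$.** Let $k^*$ be the least integer with $4^{k^*}\ge r+1/2$. Then $4^{k^*}\le6r$, so $\alpha_k\le\theta/2$ for $k\le k^*$. By Lemma 2 (i), $p(\mathcal U_k)\le8^{-k}(r+1/2)$, and the algorithm stops after round $k^*$ at the latest. Summing Lemma 2 (ii) over the rounds gives
$$|\mathcal I|\le\Big(r+\frac12\Big)\Big(1+\frac1{8r}\sum_{k\ge0}2^{-k}\Big)=r+\frac34+\frac1{8r}<r+1 .$$

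**Frequency of visits.** Put $\Gamma=\Gamma(\mathcal I)$ and $h=\alpha_0\sum_{t\ge0}(1-\alpha_0)^tP^t\mathbf 1_\Gamma$. Then $0\le h\le\mathbf 1$ and
$$h-Ph=\alpha_0(\mathbf 1_\Gamma-Ph).\tag{11}$$
We claim that $m:=\min_jh(j)>\theta/6=1/900$. In particular, this implies $\mathcal I\neq\emptyset$.

Suppose that $m\le\theta/6$, and let $w=h-m\mathbf 1\ge0$. By (11) and $\alpha_k\ge\alpha_0$,
$$w\ge\alpha_0(\mathbf 1_\Gamma-m\mathbf 1)+(1-\alpha_k)Pw .$$
Suppose that $w\ge b\ge0$ outside a set $\mathcal U$. Iterating the last inequality until the chain leaves $\mathcal U$ and using (3), we obtain
$$w(x)\ge4^{-k}\big(G_{\mathcal U}(x,\Gamma)-m\big)+b\big(1-G_{\mathcal U}(x,\mathcal U)\big)\quad\text{for }x\in\mathcal U,\tag{12}$$
where $G_{\mathcal U}$ is taken with parameter $\alpha_k$.

We show by induction that $w\ge4^{-k}\theta$ outside $\mathcal U_k$. This is vacuous for $k=0$. Assume it for $k$. Lemma 2 (iii) and (12) with $\mathcal U=\mathcal U_k$ show that $w\ge b:=4^{-k}\cdot5\theta/6$ outside $\mathcal Y_k$. For $x\in\mathcal Y_k\setminus\mathcal U_{k+1}$, apply (12) with $\mathcal U=\mathcal Y_k$. By Lemma 2 (iv), either $w(x)\ge b$ or
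$$w(x)\ge b/2-4^{-k}m\ge4^{-k-1}\theta .$$
This completes the induction. Since the last set $\mathcal U_k$ is empty, $w>0$ everywhere. This contradicts the definition of $m$ and proves the claim.

**Maximum principle.** By scaling, it suffices to bound $\max_{\mathcal N}f-\max_{\mathcal I}f$ by $5\cdot10^6r$ when $\Delta(f)\le1$. Put
$$u=f+\frac{1800}{\alpha_0}\,h .$$
By (11), $\Delta(u)\le1801$. For $j\notin\Gamma$, the claim gives
$$(Pu-u)(j)\ge-1+1800\,(Ph)(j)>0 .$$
Hence, a maximizer $j$ of $u$ belongs to $\Gamma$. Choose $s\in\mathcal B(j)\cap\mathcal I$.

The vector $g=(u(j)\mathbf 1-u)/1801$ is nonnegative, vanishes at $j$, and has defect at most one. So $g\in\mathcal G_j$, and $g(s)\le68r$. Since $u(j)\ge\max_{\mathcal N}f$ and $1/\alpha_0=2400r$,
$$f(s)\ge u(s)-\frac{1800}{\alpha_0}\ge\max_{\mathcal N}f-(1801\cdot68+1800\cdot2400)\,r .$$
The constant in parentheses is less than $5\cdot10^6$. ∎

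## Appendix E: Proof of Theorem 3

Part (i) needs two lemmas. The first constructs a weight vector that takes over the role of $\mathbf 1$. The second is a maximum principle relative to that vector. In both, $P\in\mathbb R_+^{n\times n}$ is dominated by $p$ with $p(\mathcal N)\le r$, but $P$ need not be stochastic.

**Lemma 3.** Let $P$ have spectral radius at most one, and let $0<\zeta<1$. Put $M=2(2e/\zeta)^{2r}$. There is a vector $v$ with $\mathbf 1\le v\le M\mathbf 1$ and $(1-\zeta)Pv\le v$.

*Proof.* Let $v=\sum_{t\ge0}(1-\zeta)^tP^t\mathbf 1$, so that $v=\mathbf 1+(1-\zeta)Pv$. Only the upper bound needs proof. For $m>0$, define
$$\phi(m)=\sum_{i:\ v(i)<2m/\zeta}p(i)\min\{v(i)/m,\,1\}.$$
Integrating term by term gives $\int_0^\infty\phi(m)\,dm/m\le r\ln(2e/\zeta)$. Hence, $\phi(m)\le1/2$ for some $m\in[2,M]$.

Let $\psi$ be the entrywise minimum of $v$ and $(v-m\mathbf 1)^+/(1-\zeta/2)$. The difference $v(i)-\psi(i)$ lies in $[0,\min\{v(i),m\}]$ and vanishes if $v(i)\ge2m/\zeta$. Thus, $P(v-\psi)\le(m/2)\mathbf 1$, and
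$$(1-\zeta)P\psi\ge v-\mathbf 1-(m/2)\mathbf 1\ge v-m\mathbf 1 .$$
The left-hand side is nonnegative, so $(1-\zeta)P\psi\ge(v-m\mathbf 1)^+\ge(1-\zeta/2)\psi$. If $\psi\ne0$, the spectral radius of $P$ would exceed one. Therefore, $\psi=0$, which means that $v\le m\mathbf 1$. ∎

**Lemma 4.** Suppose that $\mathbf 1\le v\le M\mathbf 1$ and $(1-\zeta)Pv\le v$, where $\zeta\ge0$. Put $K=34r^3$ and $T=1+\lceil(r+1)\ln(4rM)\rceil$, and assume that $256KT^2\zeta\le1$. There is a set $\mathcal I$ with $|\mathcal I|\le r$ such that, if $\Delta(f)\le1$ and $f\le0$ on $\mathcal I$, then $f\le128KT^2M\,\mathbf 1$.

*Proof.* Put $\Lambda=8KT$. Define $L(j,s)$ using this $v$, and now let
$$\mathcal B(j)=\{s\mid P(j,s)>0,\ L(j,s)\le\Lambda v(s)/v(j)\}.$$
Define $\Gamma(\cdot)$ from these sets as before. Lemma 1 with $\sigma=r$ gives
$$\sum_{s\notin\mathcal B(j)}P(j,s)v(s)\le\frac{K}{\Lambda}\,v(j)=\frac{v(j)}{8T}.\tag{13}$$

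Starting from $\mathcal I=\emptyset$, add an element $s$ whenever $p(\Gamma(s)\setminus\Gamma(\mathcal I))>r/(r+1)$. This happens at most $r$ times. Let $Q(j,s)=P(j,s)$ if $j\notin\Gamma(\mathcal I)$ and $s\in\mathcal B(j)$, and let $Q(j,s)=0$ otherwise. The stopping rule and domination give $p^\top Q\le\frac r{r+1}p^\top$. Since every row of $Q$ is at most $p^\top$, the $T$th power of $Q$ satisfies
$$Q^T\mathbf 1\le r\Big(\frac r{r+1}\Big)^{T-1}\mathbf 1\le\frac1{4M}\mathbf 1.\tag{14}$$

Let $f$ be as in the statement, and suppose that $\lambda:=\max_jf(j)/v(j)>16T\Lambda=128KT^2$. Set $\gamma=\lambda/(2\Lambda)$ and $\beta=1+2\zeta\lambda$. Since $\zeta\le1/(32T\Lambda)$, we have $\beta\le\gamma/(4T)$. Also, $Pv\le(1+2\zeta)v$. Hence, $g=\lambda v-f\ge0$ satisfies $Pg\le g+\beta v$.

Let $j\in\Gamma(\mathcal I)$ and $s\in\mathcal B(j)\cap\mathcal I$. Since $g(j)+\beta v(j)\ge\max\{1,(Pg)(j)\}$, the vector $g/(g(j)+\beta v(j))$ belongs to $\mathcal G_j$. Therefore,
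$$\lambda v(s)\le g(s)\le\Lambda\,\frac{v(s)}{v(j)}\,\big(g(j)+\beta v(j)\big).$$
It follows that $g(j)\ge(2\gamma-\beta)v(j)\ge\gamma v(j)$.

Consequently, $w=(\gamma v-g)^+=(f-(\lambda-\gamma)v)^+$ vanishes on $\Gamma(\mathcal I)$. It satisfies $w\le\gamma v$, with equality at an index attaining $\lambda$. From $\Delta(f)\le1$ and $Pv\le(1+2\zeta)v$, we also get $w\le Pw+\beta v$. Combining these facts with (13) gives
$$w\le Qw+\frac{3\gamma}{8T}\,v .$$
Iterate this inequality $T$ times. For $t\le T$, we have $Q^tv\le(1+2\zeta)^Tv\le\frac43v$. Together with (14), this yields
$$w\le\frac\gamma4\mathbf 1+\frac\gamma2v\le\frac{3\gamma}4v,$$
a contradiction. Thus, $f\le128KT^2v$. ∎

We can now prove the theorem.

**Part (i).** Let $X$ be optimal for $\mathsf H$, and take any $\delta>\mathrm{opt}(\mathsf H)$. Put $u=A^\top\mathbf 1\ge0$ and
$$P(j,i)=\frac{u(j)}{u(j)+\delta}\,X(i,j).$$
This matrix is dominated by $\mathrm{diag}(X)$. Since $X^\top u\le u+\delta\mathbf 1$, we have $Pu\le u$. The rows of $P$ with $u(j)=0$ vanish, so the spectral radius of $P$ is at most one.

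If $\|y\|_\infty\le1$, then $f=A^\top y$ satisfies $|f|\le u$ entrywise. Hence,
$$|(f-Pf)(j)|\le|(f-X^\top f)(j)|+\frac{\delta}{u(j)+\delta}\,(X^\top u)(j)\le2\delta .$$

Take $v$ and $M$ from Lemma 3 with $\zeta=(2r)^{-b}$, where $b\ge1$. Then $T=O(br^2\ln(2r))$ and $KT^2\zeta=O(b^2(2r)^{9-b})$. The assumption of Lemma 4 therefore holds for all $r$ once $b$ is a sufficiently large absolute constant. Applying that lemma to $f/(2\delta)$ and using (2), we obtain
$$\mathrm{opt}(\mathsf C)\le256KT^2M\delta\le(M/\zeta)\,\delta\le(2r)^{cr}\delta .$$
Let $\delta$ decrease to $\mathrm{opt}(\mathsf H)$. For Remark 2, apply Lemma 4 instead with $v=u/\min_ju(j)$, $M=\chi$ and $\zeta=0$.

The remaining parts use the following observation. Let $p\in[0,1]^n$ satisfy $p(\mathcal N)=r$, and let $0\le x_j\le p$ with $x_j(j)=0$. The matrix with columns $p(j)e_j+(1-p(j))x_j$ is feasible for $\mathsf H$. Hence,
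$$\mathrm{opt}(\mathsf H)\le\max_j\,(1-p(j))\,\|a_j-Ax_j\|_1.\tag{15}$$

**Part (ii).** Let $\ell=\lfloor r/12\rfloor$ and $m=8\ell$. Index the rows by $0,1,\dots,r-4\ell$, and put $z=e_1+\dots+e_m$. The columns of $A$ are
$$b_t=2^\ell e_t\qquad(1\le t\le r-4\ell),$$
$$a_{k,t}=4^ke_0+\frac2m(4^k-2^k)z+2^ke_t\qquad(0\le k\le\ell,\ 1\le t\le m).$$
Give weight $1$ to each $b_t$, weight $4/m$ to each $a_{k,t}$ with $k<\ell$, and weight $0$ to the others. The total weight is $r$. Direct calculation shows that
$$a_{0,t}=e_0+2^{-\ell}b_t,\qquad a_{k+1,t}=\frac4m\sum_{t'=1}^ma_{k,t'}+2^{k+1-\ell}b_t\quad(k<\ell).$$
By (15), $\mathrm{opt}(\mathsf H)\le\|e_0\|_1=1$.

Now choose any $r$ columns. Suppose that some $b_t$ is not chosen. The vector $y=e_t-e_0$ has a nonpositive inner product with every column other than $b_t$, while $y^\top b_t=2^\ell$.

Otherwise, exactly $4\ell=m/2$ columns of the form $a_{k,t}$ are chosen. Take $\mathcal T\subset\{1,\dots,m\}$ of size $m/2$ containing all their second indices, and let $y=e_0-\sum_{t\in\mathcal T}e_t$. Then $y^\top b_t\le0$ for all $t$. Also, $y^\top a_{k,t}$ equals $0$ for $t\in\mathcal T$ and $2^k$ for $t\notin\mathcal T$.

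In both cases, (2) shows that the error is at least $2^\ell$.

**Part (iii).** Let $U$ be a Hadamard matrix of size $16$ divided by $4$. It is orthogonal, with entries $\pm1/4$. For $r=16$, take $A=[I,-I,U,-U]$ and give every column weight $1/4$. Each column of $[I,-I]$ is one quarter of a sum of $16$ distinct columns of $[U,-U]$, and conversely. By (15), $\mathrm{opt}(\mathsf H)=0$. The columns of $A$ generate $\mathbb R^{16}$ as a cone, which no $16$ vectors can do. Hence, $\mathrm{opt}(\mathsf C)>0$.

For $r>16$, take the direct sum of this matrix with the identity of size $r-16$, and give each new column weight one. An exact reconstruction must choose all the new columns, so the same argument applies. ∎
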